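\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Sharp Error Bounds for the Saddle Point Approximation of the Fisher--Bingham Normalizing Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\QED{ Q.E.D. \par \bigbreak}
\def\cQ{\mathcal{Q}}
\def\cC{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

{\it Abstract}\/.
We determine the worst-case error of the first-order saddle point approximation $\hat Z$
of the Fisher--Bingham normalizing constant $Z$.
On a sphere of any dimension $d\geq1$, the values of $Z/\hat Z$ fill the same open interval,
whose endpoints are explicit constants close to $0.8383$ and $1.2175$.
We also show that the worst case of any correction by cumulants of order at most $m$
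already occurs in dimension $2m-2$, and we find the extreme cases for the Bingham distribution.
The proofs use the differential equations of $Z$ as a maximum principle.
\bigbreak

\section{Introduction}

Let $n=d+1$, let $x$ be a real symmetric $n\times n$ matrix, and let $y\in{\bf R}^n$.
The Fisher--Bingham distribution on the sphere $S^d(r)$ of radius $r$ has the normalizing constant
$$
Z(x,y,r)=\int_{S^d(r)}\exp(t^Txt+y^Tt)\,|dt|,
$$
where $|dt|$ is the surface measure.
After a rotation we may assume $x={\rm diag}(x_1,\dots,x_n)$.
The function
$$
\Phi(s)=r^2s+\sum_{i=1}^n\left(-\frac12\log(s-x_i)+\frac{y_i^2}{4(s-x_i)}\right),\quad s>\max_i x_i,
$$
has a unique minimum point $\hat s$.
Put $\kappa_j=(-1)^j\Phi^{(j)}(\hat s)$ and $\rho_j=\kappa_j/\kappa_2^{j/2}$.
Applying the saddle point method of Daniels \cite{daniels},
Kume and Wood \cite{kume-wood} approximated $Z$ by
\begin{equation}\label{eq:zhat}
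\hat Z=\frac{2r\pi^{n/2}e^{\Phi(\hat s)}}{\sqrt{2\pi\kappa_2}} .
\end{equation}
They also gave the corrections $\hat Z(1+T)$ and $\hat Ze^T$, where $T=\rho_4/8-5\rho_3^2/24$.
We call these three the first-, second- and third-order approximations.

Koyama, Nakayama, Nishiyama and Takayama \cite{knnt} derived a Pfaffian system for $Z$ in every dimension
and used it to evaluate $Z$ accurately.
Their Table 1 tests the third-order approximation along one line of parameters on $S^4$,
and shows errors of up to $6\%$.
It is natural to ask how large the error of a saddle point approximation can become
when $x$, $y$ and $d$ are all free.
A table cannot decide this.
The parameter space is unbounded, and it includes the domains in which,
by the second open problem of \cite{knnt}, the numerical evaluation breaks down.

Further numerical methods for $Z$ are given in \cite{chen-tanaka} and \cite{kume-sei}.
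Butler and Paolella \cite{butler} proved that the relative error of the saddle point density
is bounded for a fixed ratio of quadratic forms.
Wu, Zhang and Zhang \cite{wzz} obtained uniform expansions of $Z$ for $y=0$ with constants depending on $d$,
and pointed out the lack of explicit error estimates for the saddle point method.
The ratio $Z/\hat Z$ is a normalized value of the density of a Gaussian quadratic form at its mean,
and two results on such densities are close to our question.
Bobkov, Naumov and Ulyanov \cite{bnu} bounded the maximum of the density,
which gives $Z/\hat Z\leq4\sqrt{2\pi}$ when no weight of the form dominates.
Power \cite{power} proved that a positive central form with mean one has density at least $0.214$ at its mean.
We know of no sharp bound for $Z/\hat Z$ in either direction.

In this paper, we prove
$$
C_-<Z/\hat Z<C_+,\qquad C_-\approx0.8383,\quad C_+\approx1.2175,
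$$
for all parameters and all $d\geq1$ (Theorem \ref{th:main}).
The constants are the extreme values of two explicit functions of one variable,
and both are best possible in each dimension.
Thus $\hat Z$ is never off by as much as $20\%$.
For the second- and third-order approximations, we prove that the worst case over all dimensions
is the worst case on $S^6$ (Theorem \ref{th:higher}).
For $y=0$, the best lower constant is $\sqrt{2/e}$, and the maximum is attained by a Watson distribution
(Theorem \ref{th:bingham}).
This also closes the gap left in \cite{power} for the acceptance rate of the standard Bingham sampler.

The idea is as follows.
At a critical point of $Z/\hat Z$, the first derivatives of $\log Z$ agree with those of $\log\hat Z$,
which are explicit.
The differential equations of $Z$ then give the second derivatives,
and the Hessian turns out to be indefinite unless very few variables are present.
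The closest method is that of Ambrus and G\'argy\'an \cite{ambrus} for central sections of a simplex,
that is, for sums of exponential variables.
Our first-order conditions are analogous to their Lemma 7,
and their Lemma 10 reads the sign of a second derivative in a one-parameter family from a differential equation.
Their reduction to such families counts zeros by a property of the exponential law.
We use instead a decomposition of the Hessian, which applies to noncentral $\chi^2_1$ summands.

\section{Integral Representation of the Error}

We first compactify the parameter space.
Let $g_1,g_2,\dots$ be independent standard normal variables, and let $\cQ_n$ be the set of the variables
$$
Q=\sum_{i=1}^n\left(\frac{a_i}2(g_i^2-1)+\sqrt{b_i}\,g_i\right),\quad a_i,b_i\geq0,\quad (a,b)\neq(0,0).
$$
The cumulant generating function of $Q$ is
\begin{equation}\label{eq:psi}
\psi(z)=\sum_{i=1}^n\left(-\frac12\log(1-a_iz)-\frac{a_iz}2+\frac{b_iz^2}{2(1-a_iz)}\right)
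=\frac{z^2}2\int\frac{\nu(dv)}{1-vz},
\end{equation}
where $\nu=\sum_i(v{\bf 1}_{[0,a_i]}(v)\,dv+b_i\delta_{a_i})$.
The cumulants are $\kappa_1=0$ and $\kappa_j=\frac{j!}2\int v^{j-2}\,\nu(dv)$ for $j\geq2$.
Denoting the density of $Q$ by $f_Q$, we put
$$
R(Q)=\sqrt{2\pi\kappa_2}\,f_Q(0).
$$
This number is invariant under scaling of $Q$.

We will mostly use other coordinates.
Suppose that $a_i>0$ exactly for $i\leq k$.
For these $i$, put $p_i=1/a_i$, $c_i=b_ip_i^3/2$ and $u_i=1/(p_i-z)$.
We call the $p_i$ the {\it poles} of $Q$.
The {\it multiplicity} of a pole is the number of indices that share it,
and a pole of multiplicity one is {\it simple}.
Put $b=\sum_{i>k}b_i$ and $w_p(z)=1/(p-z)-1/p-z/p^2$. Then
\begin{align}
\psi(z)&=\frac{bz^2}2+\sum_{i=1}^k\left(-\frac12\log\Big(1-\frac z{p_i}\Big)-\frac z{2p_i}+c_iw_{p_i}(z)\right),
\label{eq:polar}\\
\psi'(z)&=bz-\mu+\sum_{i=1}^k\left(\frac{u_i}2+c_iu_i^2\right),\qquad
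\mu=\sum_{i=1}^k\left(\frac1{2p_i}+\frac{c_i}{p_i^2}\right).\label{eq:dpsi}
\end{align}
Let $\cC$ be the union of the two rays $\arg z=\pm\pi/3$, oriented upward.

\begin{lemma}\label{lem:contour}
We have $f_Q(0)=\frac1{2\pi\sqrt{-1}}\int_\cC e^{\psi(z)}dz>0$.
This integral is a smooth function of the $a_i$ and $b_i$ up to the boundary of $\cQ_n$,
and it can be differentiated under the integral sign.
\end{lemma}

{\it Proof}\/.
If $b>0$, the density is positive everywhere.
The formula follows from the Fourier inversion formula,
since $e^\psi$ has Gaussian decay for $\pi/3\leq|\arg z|\leq\pi/2$.
If $b=0$, then $Q+\mu$ is the squared length of a nondegenerate Gaussian vector,
so its density is smooth and positive on $(0,\infty)$.
The formula follows from the Laplace inversion formula and Jordan's lemma,
since $e^{\psi(z)+\mu z}=O(|z|^{-1/2})$ in the same sectors.

For $z\in\cC$, $t=|z|$ and $v\geq0$, we have
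$$
{\rm Re}\,\frac{z^2}{1-vz}=-\frac{t^2(1+vt)}{2(1-vt+v^2t^2)}\leq-\frac{t^2}{2(1+vt)} .
$$
The measure $\nu$ has mass $\kappa_2$ and is supported in $[0,\sqrt{2\kappa_2}]$. Hence
\begin{equation}\label{eq:decay}
{\rm Re}\,\psi(z)\leq-\frac{\kappa_2t^2}{4(1+t\sqrt{2\kappa_2})} .
\end{equation}
Since $|1-vz|\geq\sqrt3/2$ on $\cC$, the derivatives of $\psi$ in the parameters grow at most polynomially.
This proves the smoothness.
\QED

\begin{proposition}\label{prop:ratio}
Let $Q\in\cQ_n$ be given by $k=n$, $p_i=\hat s-x_i$ and $c_i=y_i^2/4$.
Then $Z/\hat Z=R(Q)$, and the two definitions of $\kappa_j$ agree.
For each fixed $r$, every $Q\in\cQ_n$ with $k=n$ arises in this way up to scaling.
\end{proposition}

{\it Proof}\/.
Let $X$ be the Gaussian vector with density
$\pi^{-n/2}\exp(r^2\hat s-\Phi(\hat s)-\sum p_it_i^2+y^Tt)$.
The cumulant generating function of $|X|^2-r^2$ is $\Phi(\hat s-z)-\Phi(\hat s)$.
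This equals (\ref{eq:polar}) because $\Phi'(\hat s)=0$.
Polar coordinates give $f_Q(0)=Ze^{-\Phi(\hat s)}/(2r\pi^{n/2})$, which is the first claim.
Conversely, scale $Q$ so that $\mu=r^2$, and take $x_i=-p_i$ and $y_i=2\sqrt{c_i}$.
\QED

The slice $\kappa_2=1$ of $\cQ_n$ is compact, and the part with $k=n$ is connected and dense in it.
The following two families will give the extreme cases.

\begin{example}\label{ex:minus}\rm
For $n=1$, $x=0$ and $r=1$, the sphere consists of two points and $Z=2\cosh y$.
With $q=\sqrt{1+4y^2}$, we have $\hat s=(1+q)/4$, and $Z/\hat Z$ equals
$$
R_-(y)=2\sqrt{\frac q{1+q}}\;e^{-q/2}\cosh y .
$$
This family covers the case $k=1$, $b=0$.
\end{example}

\begin{example}\label{ex:plus}\rm
Let $Q=\frac a2(g_1^2-1)+\sqrt b\,g_2$ and $\tau=a^2/(2b)$.
Conditioning on $g_1$, we see that $R(Q)$ equals
$$
R_+(\tau)=\sqrt{\frac{1+\tau}{2\pi}}\int_{-\infty}^\infty\exp\left(-\frac{t^2}2-\frac\tau4(t^2-1)^2\right)dt .
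$$
This family covers the case $k=1$, $c_1=0$, $b>0$.
\end{example}

\section{Differential Equation at a Critical Point}\label{sec:critical}

We work here with a general correction factor, which will be needed in Section \ref{sec:higher}.
Fix $m\geq2$ and a smooth function $h$ on ${\bf R}^{m-2}$, and put
$$
F(Q)=\log R(Q)-h(\rho_3,\dots,\rho_m)=\log f_Q(0)-G(\kappa_2,\dots,\kappa_m).
$$
The first-order approximation is the case $m=2$, $h=0$.
Put $G_j=\partial G/\partial\kappa_j$ for $2\leq j\leq m$.
Since the $\rho_j$ are scale invariant, the first of the identities
\begin{equation}\label{eq:G}
\sum_{j=2}^mj\kappa_jG_j=-1,\qquad\sum_{j=1}^m\kappa_{j+1}G_j=0
\end{equation}
holds. We define $G_1$ by the second.
For a real rational function $\varphi$ whose finite poles lie in $(0,\infty)$, put
$$
\av\varphi=\frac{\int_\cC\varphi\,e^\psi dz}{\int_\cC e^\psi dz},\qquad
\Lambda(\varphi)=\av\varphi-\varphi(0)-\sum_{j=1}^mG_j\varphi^{(j)}(0).
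$$
A dot denotes the derivative along a curve of parameters.
Since $\psi(0)=\psi'(0)=0$ along every curve, we have
\begin{equation}\label{eq:first}
\dot F=\Lambda(\dot\psi).
\end{equation}

\begin{lemma}\label{lem:parts}
There are constants $q_2,\dots,q_{m+1}$, depending on $Q$, such that
$$
\Lambda(\varphi'+\psi'\varphi)=\sum_{j=2}^{m+1}q_j\varphi^{(j)}(0)
$$
for all $\varphi$.
When $h=0$, the right-hand side is $(\kappa_2\varphi'''(0)-\kappa_3\varphi''(0))/(2\kappa_2^2)$.
\end{lemma}

{\it Proof}\/.
Integration by parts gives $\av{\varphi'+\psi'\varphi}=0$.
Expand the remaining terms by the Leibniz rule.
The coefficients of $\varphi(0)$ and $\varphi'(0)$ are
$-\sum\kappa_{j+1}G_j$ and $-1-\sum j\kappa_jG_j$, which vanish by (\ref{eq:G}).
When $h=0$, insert $G_2=-1/(2\kappa_2)$ and $G_1=\kappa_3/(2\kappa_2^2)$.
\QED

We call $Q$ {\it critical} if $k\geq1$ and the derivative of $F$ vanishes
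with respect to each of $p_i$, $c_i$, $b$ that is positive.
Let $V$ be the linear span of
$$
1,\quad z,\quad bz^2,\quad u_i,\quad c_iu_i^2\qquad(1\leq i\leq k).
$$
We write $\equiv$ for equality modulo $V$. For $p>0$, put
$$
D(p)=\Lambda\Big(\frac1{p-z}\Big),\qquad P(p)=\sum_{j=2}^{m+1}\frac{j!\,q_j}{p^{j+1}} .
$$
The function $D$ is analytic on $(0,\infty)$.

\begin{proposition}\label{prop:ode}
Suppose that $Q$ is critical.
\begin{enumerate}
\item The functional $\Lambda$ vanishes on $V$.
\item Away from the poles, $D$ satisfies
\begin{equation}\label{eq:ode}
-D'(p)+\psi'(p)D(p)=P(p).
\end{equation}
If $p$ is a pole of multiplicity $l$, $u=1/(p-z)$, and $c$ is the sum of the $c_i$ at this pole, then
\begin{equation}\label{eq:local}
(1+l/2)\Lambda(u^2)+c\Lambda(u^3)=P(p).
\end{equation}
\item The function $P$ has at most $m-1$ positive zeros, counted with multiplicity.
\end{enumerate}
\end{proposition}

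{\it Proof}\/.
1. The derivatives of $\psi$ in $p_i$, $c_i$ and $b$ are
$-w_{p_i}/2+c_i\partial_pw_{p_i}$, $w_{p_i}$ and $z^2/2$.
By (\ref{eq:first}), $\Lambda$ vanishes on $w_{p_i}$, $c_i\partial_pw_{p_i}$ and $bz^2$,
whether or not $c_i$ and $b$ are zero.
Lemma \ref{lem:parts} with $\varphi=1$ gives $\Lambda(\psi')=0$.
Since $\psi'=\kappa_2z+\sum(w_{p_i}/2-c_i\partial_pw_{p_i})$, we obtain $\Lambda(z)=0$.
Together with $\Lambda(1)=0$, this proves the claim.

2. Apply Lemma \ref{lem:parts} to $\varphi=1/(p-z)$.
If $p$ is not a pole, then $(\psi'(z)-\psi'(p))/(p-z)\in V$ by (\ref{eq:dpsi}), which gives (\ref{eq:ode}).
If $p$ is a pole, partial fractions give $\psi'u\equiv lu^2/2+cu^3$, and hence (\ref{eq:local}).

3. As $p^3P(p)$ is a polynomial in $1/p$ of degree at most $m-1$, it suffices to show $P\neq0$.
If $P=0$, then $D$ is a constant multiple of $e^\psi$ on $(0,\min p_i)$.
At the right endpoint $e^\psi$ is unbounded and $D$ is bounded, so $D=0$.
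Thus $\av{1/(p-z)}=1/p+\sum j!\,G_jp^{-j-1}$.
The right-hand side is unbounded as $p\to0$.
The left-hand side is bounded, because $\cC$ can be moved to the left of the origin.
This is a contradiction.
\QED

\begin{remark}\rm
In the situation of Proposition \ref{prop:ratio}, we have
$\partial_{y_i}Z/Z=y_i\av{u_i}/2$ and $\partial_{y_i}^2Z/Z=\av{u_i/2+c_iu_i^2}$.
These $2d+2$ derivatives form the vector on which the system of \cite[Theorem 3]{knnt} acts.
Part 1 says that, at a critical point, this whole vector is known up to the factor $Z$.
The relations $\av{\varphi'+\psi'\varphi}=0$ play the role of the Pfaffian system,
and they remain valid for multiple poles and on the boundary of $\cQ_n$.
\end{remark}

We now compute second derivatives.
Consider a curve starting at a critical $Q$ such that $\varphi=\dot\psi$ belongs to $V$.
Then $\dot F=0$ and
$$
\ddot F=\Lambda(\ddot\psi)+\av{\varphi^2}-\av\varphi^2
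-\sum_{i,j}\frac{\partial^2G}{\partial\kappa_i\partial\kappa_j}\varphi^{(i)}(0)\varphi^{(j)}(0).
$$
Using $\Lambda(\varphi)=0$ and $\varphi(0)=\varphi'(0)=0$, we can write this as
\begin{equation}\label{eq:second}
\ddot F=\Lambda(\ddot\psi+\varphi^2)+J(\varphi),
\end{equation}
where $J$ is a quadratic form in $\varphi''(0),\dots,\varphi^{(m)}(0)$.
When $h=0$, we have $\av\varphi=-\varphi''(0)/(2\kappa_2)$ and
$J(\varphi)=-\frac34(\varphi''(0)/\kappa_2)^2$.

Take indices with distinct poles, and move their parameters along
$(p_i-\varepsilon\xi_i,\ c_i+\varepsilon\eta_i)$ for small $\varepsilon\geq0$.
The direction $(\xi_i,\eta_i)$ is {\it admissible} if $c_i>0$ or $\eta_i\geq0$. Put
\begin{align*}
A_i&=\xi_i/2+\eta_i,\qquad\varphi_i=A_iu_i+c_i\xi_iu_i^2,\qquad\lambda=\sum_i\varphi_i'(0),\\
B_i&=(3A_i^2-2\eta_i^2)\Lambda(u_i^2)+2c_i\xi_i(A_i+\xi_i)\Lambda(u_i^3)+c_i^2\xi_i^2\Lambda(u_i^4).
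\end{align*}

\begin{lemma}\label{lem:blocks}
At a critical $Q$, we have
\begin{equation}\label{eq:blocks}
\ddot F=\sum_iB_i+\lambda^2\Lambda(z^2)+J\Big(\sum_i\varphi_i\Big).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item If $p_i$ is simple and $P(p_i)\neq0$, then $B_i$ takes both signs on admissible directions.
\item For every $i$ and every real $A$, there is an admissible direction with $\varphi_i=Au_i$ and $B_i=0$.
\end{enumerate}
\end{lemma}

{\it Proof}\/.
By (\ref{eq:polar}), $\varphi=\sum\varphi_i-\lambda z+{\rm const}\in V$ and
$$
\ddot\psi\equiv\sum_i\left((\xi_i^2/2+2\xi_i\eta_i)u_i^2+2c_i\xi_i^2u_i^3\right).
$$
By partial fractions, $z\varphi_i$ and $\varphi_i\varphi_j$ $(i\neq j)$ belong to $V$.
Hence $\varphi^2\equiv\sum\varphi_i^2+\lambda^2z^2$.
Since $\xi_i^2/2+2\xi_i\eta_i=2(A_i^2-\eta_i^2)$, formula (\ref{eq:second}) gives (\ref{eq:blocks}).

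Suppose that $c_i=0$.
Then $B_i=(3A_i^2-2\eta_i^2)\Lambda(u_i^2)$, where $A_i\in{\bf R}$ and $\eta_i\geq0$ are arbitrary.
This gives 2, and it gives 1 because $\Lambda(u_i^2)=2P(p_i)/3$ by (\ref{eq:local}).

Suppose that $c_i>0$.
Then $\Lambda(u_i^2)=0$, and $A_i,\xi_i\in{\bf R}$ are arbitrary.
The choice $\xi_i=0$ gives 2.
In the situation of 1, the form $B_i$ has no term $A_i^2$,
and its coefficient of $A_i\xi_i$ is $2P(p_i)\neq0$ by (\ref{eq:local}).
Thus it is indefinite.
\QED

Let $\cQ_n^+$ be the subset of $\cQ_{n+1}$ defined by $a_{n+1}=0$.
On it, $b$ can be increased freely.
By Lemma \ref{lem:contour}, $F$ attains its maximum and its minimum on each of $\cQ_n$ and $\cQ_n^+$.
We call any such point with $k\geq1$ {\it extremal}.
An extremal point is critical.

\begin{lemma}\label{lem:multiple}
If $Q$ is extremal and $p$ is a pole of multiplicity $l\geq2$,
then $P$ vanishes at $p$ to order at least $2l-3$.
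\end{lemma}

This lemma needs variations of higher order, and we prove it in the Appendix.

\section{Sharp Bounds for the Normalizing Constant}

With the functions of Examples \ref{ex:minus} and \ref{ex:plus}, define
$$
C_-=\inf_{y\geq0}R_-(y),\qquad C_+=\sup_{\tau>0}R_+(\tau).
$$

\begin{theorem}\label{th:main}
\begin{enumerate}
\item We have $C_-\leq R(Q)\leq C_+$ for all $n$ and all $Q\in\cQ_n$.
Both bounds are attained, the lower only in the family of Example \ref{ex:minus}
and the upper only in that of Example \ref{ex:plus}.
\item For every $d\geq1$ and $r>0$, the set of the values of $Z/\hat Z$ on $S^d(r)$
is the open interval $(C_-,C_+)$.
\end{enumerate}
\end{theorem}

{\it Proof}\/.
Take $h=0$.
Let $Q$ be a minimum point of $F$ on $\cQ_n$ or a maximum point on $\cQ_n^+\supset\cQ_n$.
A Gaussian variable has $R=1$, whereas
$R_-(0)=\sqrt{2/e}<1$ and $R_+(1)=\Gamma(1/4)e^{-1/4}/\sqrt{2\pi}>1$.
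Therefore $k\geq1$, and $Q$ is extremal.

{\it The Gaussian part}\/.
Apply Lemma \ref{lem:parts} to $\varphi=z^2$.
Since $z^2\psi'\equiv bz^3-\mu z^2$, every critical point satisfies
\begin{equation}\label{eq:infinity}
\mu\Lambda(z^2)-b\Lambda(z^3)=\kappa_3/\kappa_2^2>0 .
\end{equation}
If $b=0$, then $\partial F/\partial b=\Lambda(z^2)/2>0$.
Hence $b>0$ at a maximum point.
If $b>0$, then $\Lambda(z^2)=0$ and $\Lambda(z^3)<0$.
In this case there is an index with $a_i=0$ and $b_i>0$,
and (\ref{eq:psi}) gives $\partial F/\partial a_i=b_i\Lambda(z^3)/2<0$.
Hence $b=0$ at a minimum point.

{\it The number of poles}\/.
By Lemma \ref{lem:parts},
\begin{equation}\label{eq:P}
P(p)=\frac{3\kappa_2-\kappa_3p}{\kappa_2^2\,p^4} .
\end{equation}
Let $p_1$ be the smallest pole.
Then $\kappa_3=3\int v\,\nu(dv)<3\kappa_2/p_1$, so $P(p_1)>0$.
By Lemma \ref{lem:multiple}, $p_1$ is simple.
Suppose that $k\geq2$, so that $p_2\neq p_1$.
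We move the first variable as in part 1 of Lemma \ref{lem:blocks}, and the second as in part 2.

At a minimum point, choose $B_1<0$, and then choose $A$ so that $\lambda=0$.
Since $J\leq0$, (\ref{eq:blocks}) gives $\ddot F<0$.
At a maximum point, choose $B_1>0$, and then choose $A$ so that $(\varphi_1+Au_2)''(0)=0$.
Since $\Lambda(z^2)=0$, (\ref{eq:blocks}) gives $\ddot F=B_1>0$.
Both conclusions are impossible, so $k=1$.
In particular, a minimum point belongs to the family of Example \ref{ex:minus}.

{\it The noncentrality at a maximum point}\/.
Suppose that $c=c_1>0$.
Scale $Q$ so that $p_1=1$, and put
$$
u=\frac1{1-z},\qquad\alpha=\frac1{\kappa_2},\qquad\beta=3-\frac{\kappa_3}{\kappa_2}>0 .
$$
From $\kappa_3=1+6c$, we get $6c\alpha=3-\alpha-\beta$.
We have $u,u^2\in V$, so Lemma \ref{lem:parts} with $\varphi=u$ and $\varphi=u^2$ gives
$$
c\Lambda(u^3)=\alpha\beta,\qquad\frac52\Lambda(u^3)+c\Lambda(u^4)=3\alpha(1+\beta).
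$$
Consequently,
\begin{equation}\label{eq:u4}
2c^2\Lambda(u^4)=(3-\beta)(1+\beta)-\alpha(1+6\beta).
\end{equation}
In (\ref{eq:blocks}), take $\xi_1=1$ and $A_1=\beta/(3\alpha)-3c$.
Then $\varphi_1''(0)=2\beta/(3\alpha)$, and
$$
\ddot F=2(A_1+1)\alpha\beta+c^2\Lambda(u^4)-\frac{\beta^2}3
=\frac12\Big(3-4\beta+\frac53\beta^2-\alpha\Big).
$$
Since $\ddot F\leq0$, we have $\alpha\geq3-4\beta+\frac53\beta^2\geq\frac35$.
Inserting this in (\ref{eq:u4}), we obtain
$$
2c^2\Lambda(u^4)\leq-\beta\Big(12-\frac{64}3\beta+10\beta^2\Big)<0,
$$
because $(64/3)^2<480$.
By the definition of $\Lambda$, it follows that
$$
\av{u^4}=\Lambda(u^4)+1+4G_1+20G_2=\Lambda(u^4)+1-\alpha(4+2\beta)<0 .
$$
However, $u^4$ is the moment generating function of a gamma variable $Y$ of shape $4$.
Taking $Y$ independent of $Q$, we have $\av{u^4}=f_{Q+Y}(0)/f_Q(0)>0$.
This contradiction shows $c=0$, and completes the proof of 1.

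For $d\geq1$, the variables in Proposition \ref{prop:ratio} have $k=n\geq2$, so both inequalities are strict.
Up to scaling, they form a connected dense subset of $\cQ_n$,
and $\cQ_n\supset\cQ_2$ contains both extreme cases.
This proves 2.
\QED

\begin{remark}\rm
Let $y_*$ and $\tau_*$ be points where $C_-$ and $C_+$ are attained.
On the unit circle, $C_-$ is approached by $x={\rm diag}(L,0)$, $y=(y_*,0)$ as $L\to\infty$.
This distribution has two sharp antipodal modes of unequal weight.
The constant $C_+$ is approached by $p_1=L$, $c_1=0$, $p_2=4\tau_*L^2$, with $c_2$ determined by $\mu=1$.
Here $|y|\to\infty$.
\end{remark}

\section{Worst Case of the Higher-Order Approximations}\label{sec:higher}

For the first-order approximation, the circle already exhibits the worst case.
A similar statement holds for every correction built from finitely many cumulants.

\begin{theorem}\label{th:higher}
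Let $m\geq2$, and let $h$ be a smooth function on ${\bf R}^{m-2}$.
The supremum and the infimum of
$$
\frac Z{\hat Z\exp h(\rho_3,\dots,\rho_m)}
$$
over all $x$, $y$ and $d$ are equal to those over all $x$, $y$ in dimension $d=2m-2$.
In particular, the worst cases of the second- and third-order approximations are those on $S^6$.
\end{theorem}

{\it Proof}\/.
Put $\delta=1$ if $b>0$, and $\delta=0$ otherwise.
The law of $Q$ is represented in $\cQ_{k+\delta}$.
By Proposition \ref{prop:ratio} and continuity,
it suffices to show $k+\delta\leq2m-1$ for every extremal $Q$.
Let $N$ be the number of distinct poles.
Since $2l-3\geq l-1$ for $l\geq2$,
Lemma \ref{lem:multiple} and part 3 of Proposition \ref{prop:ode} give $k-N\leq m-1$.

It remains to show $N+\delta\leq m$.
If $P$ vanishes at every pole, then $N\leq m-1$.
Otherwise, we may assume $P(p_1)\neq0$, and $p_1$ is simple by Lemma \ref{lem:multiple}.
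Suppose that there are $m-\delta$ other distinct poles.
Choose a direction at $p_1$ with $B_1>0$ for a maximum point, or $B_1<0$ for a minimum point.
At the other poles use part 2 of Lemma \ref{lem:blocks},
and choose the $A_i$ so that the derivatives of $\varphi_1+\sum_{i\geq2}A_iu_i$
of orders $1+\delta,\dots,m$ vanish at $0$.
This is possible because $u_i^{(j)}(0)=j!\,p_i^{-j-1}$ gives a Vandermonde system.
Then $J=0$, and either $\lambda=0$ or $\Lambda(z^2)=0$.
Thus $\ddot F=B_1$, a contradiction.

For the last statement, take $m=4$ and $h=T$ or $h=\log(1+T)$.
When $\kappa_2=1$, we have
$T=\frac32\int v^2d\nu-\frac{15}8(\int v\,d\nu)^2\geq-\frac38(\int v\,d\nu)^2\geq-\frac34$.
So $\log(1+T)$ agrees with a smooth function on ${\bf R}^2$ at all values that occur.
\QED

\section{Sharp Bounds for the Bingham Distribution}

We return to $h=0$ and restrict the parameters to $y=0$.

\begin{theorem}\label{th:bingham}
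For $d\geq1$ and $y=0$, the set of the values of $Z/\hat Z$ is an interval $(\sqrt{2/e},\,C_d]$.
At every point where $C_d$ is attained, the largest eigenvalue of $x$ is simple and the others are equal,
so the distribution is a bipolar Watson distribution.
The sequence $C_d$ increases strictly to $C_+$.
\end{theorem}

{\it Proof}\/.
Consider the subset of $\cQ_n$ on which all $b_i$ vanish.
The function $F$ attains its maximum and minimum there, and these points are critical.

{\it The number of distinct poles}\/.
At a critical point, put $M(p)=e^{\mu p}\prod_i|p_i-p|^{1/2}$.
Equation (\ref{eq:ode}) reads $(MD)'=-MP$, and $MD$ vanishes at every pole.
By Rolle's theorem, $P$ has a zero between any two consecutive poles.
By (\ref{eq:P}), there are at most two distinct poles.

{\it Splitting the smallest pole}\/.
Suppose that the smallest pole $p_1$ of a critical point is multiple.
Move its copies to $p_1-\varepsilon\xi_i$, where $\sum\xi_i=0$ and $\xi\neq0$.
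Then $\dot\psi=0$, and (\ref{eq:second}), (\ref{eq:local}) and $P(p_1)>0$ give
\begin{equation}\label{eq:split}
\ddot F=\frac12\sum_i\xi_i^2\,\Lambda(u_1^2)>0 .
\end{equation}

{\it The maximum}\/.
If $a_i=0$, increasing $a_i$ changes $F$ by $a_i^2\Lambda(z^2)/4+O(a_i^3)$,
which is positive by (\ref{eq:infinity}).
So $k=n$ at a maximum point, and this also shows $C_{d}<C_{d+1}$.
The smallest pole is simple by (\ref{eq:split}), and the other $d$ poles coincide.
Now take $a_1=1$ and $a_2=\dots=a_n=(\tau_*d)^{-1/2}$.
As $d\to\infty$, $\psi$ converges to the function of Example \ref{ex:plus} with $\tau=\tau_*$.
By (\ref{eq:decay}) and dominated convergence, $R\to C_+$.
With Theorem \ref{th:main}, this gives $C_d\to C_+$.

{\it The minimum}\/.
Fix $k_1,k_2\geq1$.
Let $F(\theta)$ be the value of $F$ when $k_1$ of the $a_i$ equal $1$,
$k_2$ of them equal $\theta\in(0,1]$, and the rest vanish.
If $F'(\theta)=0$, then $Q$ is critical by symmetry and scale invariance.
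For such a $\theta<1$, move all copies of the pole $1$ to $1-\varepsilon$.
With $u=1/(1-z)$, we have $\dot\psi=k_1(u-1-z)/2$ and $\ddot\psi\equiv k_1u^2/2$.
By (\ref{eq:second}), (\ref{eq:local}) and (\ref{eq:infinity}),
$$
\ddot F=\frac{k_1}2P(1)+\frac{k_1^2}{4\kappa_2^2}\Big(\frac{\kappa_3}\mu-3\Big)
=\frac{k_1k_2\theta}{8\mu\kappa_2^2}\,W(\theta),
$$
where $W(\theta)=k_1(3\theta-2)+k_2\theta^2(3-2\theta)$.
Here we used $2\mu=k_1+k_2\theta$, $2\kappa_2=k_1+k_2\theta^2$ and $\kappa_3=k_1+k_2\theta^3$.
The function $W$ is strictly increasing on $[0,1]$.

Suppose that $\theta_1<1$ is a local minimum point. Then $W(\theta_1)\geq0$.
The point $\theta=1$ is critical by symmetry, and it is a strict local minimum point by (\ref{eq:split}).
Hence $F(\theta)$ has a local maximum at some $\theta_2\in(\theta_1,1)$.
This gives $W(\theta_2)\leq0$, a contradiction.

Therefore a minimum point has a single pole, and $Q+\mu$ is a multiple of a $\chi^2_k$ variable.
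For it, $R=\sqrt{2\pi}\,s^{s-1/2}e^{-s}/\Gamma(s)$ with $s=k/2$.
This is strictly increasing in $s$ by Binet's formula for $\log\Gamma$.
So the minimum is $\sqrt{2/e}$, and it is attained only for $k=1$.
We conclude by connectedness and density, as in Theorem \ref{th:main}.
\QED

\section{Applications and Numerical Values}

The first open problem of \cite{knnt} asks for a good starting point for the holonomic gradient descent.
Theorem \ref{th:main} gives a guarantee for the point obtained from the saddle point likelihood.
Let $\ell(x,y)$ be the log-likelihood of a sample divided by the sample size,
and let $\hat\ell$ be the same function with $\hat Z$ in place of $Z$.

\begin{corollary}
Suppose that the maximum likelihood estimate $(x^*,y^*)$ exists,
and that $\hat\ell(x^0,y^0)\geq\sup\hat\ell-\varepsilon$.
Let $\pi^*$ and $\pi^0$ be the corresponding distributions.
For any data in any dimension, the Kullback--Leibler divergence satisfies
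$$
{\rm KL}(\pi^*\|\pi^0)=\ell(x^*,y^*)-\ell(x^0,y^0)<\log(C_+/C_-)+\varepsilon,
$$
where $\log(C_+/C_-)\approx0.373$.
\end{corollary}

{\it Proof}\/.
The equality holds because the first and second moments of $\pi^*$ are those of the sample.
The inequality follows from $\log C_-<\hat\ell-\ell<\log C_+$.
\QED

\begin{corollary}
Let $S=\sum_{i=1}^n\omega_i(g_i+m_i)^2$ with $\omega_i>0$, and let $K$ be its cumulant generating function.
For $v>0$, define $s$ by $K'(s)=v$, and let $\hat f(v)=e^{K(s)-sv}/\sqrt{2\pi K''(s)}$ be the saddle point density.
Then $C_-\leq f_S(v)/\hat f(v)\leq C_+$ for all $v>0$.
\end{corollary}

{\it Proof}\/.
Under the measure tilted by $e^{sS-K(s)}$, the $g_i$ remain independent and Gaussian,
and $S-v$ has the law of some $Q\in\cQ_n$.
The ratio equals $R(Q)$.
\QED

Power \cite[Section 4.2]{power} showed that the optimally tuned sampler of
Kent, Ganeiber and Mardia \cite{kgm} for the Bingham distribution on $S^{n-1}$ has the acceptance probability
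$\Gamma(n/2)(2e/n)^{n/2}f_S(1)$.
Here $S=\sum\omega_ig_i^2$, where the weights $\omega_i>0$ depend on $x$ and sum to one.
He deduced a lower bound $c/\sqrt n$, and placed the best constant $c$ between $0.759\ldots$ and $\sqrt{2/e}$.

\begin{corollary}
For every $n\geq2$, the infimum of this acceptance probability is
$\Gamma(n/2)(2e/n)^{n/2}/\sqrt{2\pi e}$.
Hence the best constant is $c=\sqrt{2/e}$.
\end{corollary}

{\it Proof}\/.
The variance of $S$ is at most $2$.
Theorem \ref{th:bingham} gives $f_S(1)>\sqrt{2/e}/\sqrt{4\pi}=1/\sqrt{2\pi e}$,
and this value is approached as $\omega\to(1,0,\dots,0)$.
The value of $c$ follows from Stirling's inequalities.
\QED

We finally locate $y_*$ and $\tau_*$. None of the proofs above uses the following decimals.
We have
$$
(\log R_-)'=\tanh y-\frac{2y(q^2+q-1)}{q^2(q+1)} .
$$
At a zero of this function, one more differentiation gives $(\log R_-)''=(3q-5)(q-1)/q^4$.
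So $R_-$ has no local minimum in $(0,2/3)$, and at most one stationary point in $(2/3,\infty)$.
At a stationary point of $R_+$, formula (\ref{eq:blocks}) with $p_1=1$ and $\eta_1=0$ gives
$\ddot F=A_1^2\alpha(6-5\alpha)$, where $\alpha=1/\kappa_2=2\tau/(1+\tau)$.
So $R_+$ has no local maximum in $(0,3/2)$, and at most one stationary point in $(3/2,\infty)$.
Since $R_-(0)\approx0.858$, the values in Table \ref{tab:values} bracket the unique extreme points.
The values of $R_+$ come from
$$
R_+(\tau)=\sqrt{\frac{1+\tau}{4\pi}}\;\frac{e^{-\tau/4}}{\tau^{1/4}}
\sum_{j\geq0}\frac{\Gamma(j/2+1/4)}{j!}\Big(\frac{\tau-1}{\sqrt\tau}\Big)^j .
$$
Refining them, we find $y_*\approx1.096$, $C_-\approx0.8383$, $\tau_*\approx3.43$ and $C_+\approx1.2175$.

\begin{table}[htb]
\begin{center}
\caption{The two extreme families}\label{tab:values}
\begin{tabular}{|c|c||c|c|}\hline
$y$ & $R_-(y)$ & $\tau$ & $R_+(\tau)$\\ \hline\hline
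1.0 & 0.83868 & 3.0 & 1.21577\\ \hline
1.1 & 0.83831 & 3.4 & 1.21750\\ \hline
1.2 & 0.83872 & 4.0 & 1.21494\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{example}\rm
In the rows $x_{11}=0.5$ and $x_{11}=3.0$ of \cite[Table 1]{knnt},
the values of $Z$ are $189.243$ and $2.28420\times10^6$.
Formula (\ref{eq:zhat}) gives about $194.6$ and $2.348\times10^6$, so $Z/\hat Z\approx0.97$ in both rows.
The largest value of $Z/(\hat Ze^T)$ in that table is about $1.06$.
This is not the worst case: Example \ref{ex:plus} with $\tau=4$ has $T=8/75$ and $Re^{-T}\approx1.09$.
\end{example}

\section{Conclusion and Open Problems}

The first-order saddle point approximation encloses the Fisher--Bingham normalizing constant
in the interval $(C_-\hat Z,\,C_+\hat Z)$ for all parameters,
including those where numerical evaluation is difficult.
The interval cannot be shortened in any dimension.
Two problems remain.
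\begin{enumerate}
\item We have not determined the best constants for the second- and third-order approximations.
Theorem \ref{th:higher} reduces this to an optimization over the compact slice of $\cQ_7$.
The dimension $2m-2$ is not optimal for $m=2$, and we do not know the least dimension for larger $m$.
\item Our bounds concern $Z$ itself.
Sharp bounds for the gradient of $\log(Z/\hat Z)$ would describe
the error of the saddle point estimate in the moment equations.
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{lem:multiple}}

We use the Gauss--Radau rule (see, e.g., \cite[Section 1.4]{gautschi}).
For an integrable weight on $[-1,0]$ that is positive almost everywhere, and for $N\geq1$,
there is a unique quadrature rule with the node $-1$ and $N-1$ distinct nodes in $(-1,0)$
that is exact up to degree $2N-2$.
Its coefficients are positive.
The free nodes are the zeros of an orthogonal polynomial,
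so they depend continuously on the moments of the weight.

Put $u=1/(p-z)$, and let $c$ be the sum of the $c_i$ at the pole $p$.
Since $\psi$ depends only on this sum, we may assume that one variable carries all of it.
Put $\sigma=1$ if $c>0$, and $\sigma=0$ otherwise.
There remain $N=l-\sigma\geq1$ variables with parameters $(p,0)$.

{\it The variation}\/.
For small $t>0$, move these $N$ variables to $(p-t\theta_i,\ t\gamma_i)$, where $\gamma_i>0$.
If $c>0$, move the last variable to $(p-t^2\xi,\ c+t\eta)$.
There are $2l$ unknowns in both cases.
Up to an affine function of $z$, the change of $\psi$ is $\sum_{j\geq1}t^jM_ju^j$,
where $M_j$ is a polynomial in $t$ and the unknowns.
At $t=0$, expansion of (\ref{eq:polar}) gives
$$
M_j=\sum_{i=1}^N\Big(\frac{\theta_i^j}{2j}+\gamma_i\theta_i^{j-1}\Big)
+\sigma(\eta\,\delta_{j1}+c\,\xi\,\delta_{j2}).
$$

{\it A base point}\/.
We claim that at $t=0$ there is a point with all $\gamma_i>0$
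at which $M_1=\dots=M_{2l-1}=0$ and the Jacobian of $(M_1,\dots,M_{2l})$ is invertible.
If $c>0$, the unknowns $\eta$ and $\xi$ adjust $M_1$ and $M_2$ freely and occur nowhere else.
So it suffices to consider the $2N$ indices $2\sigma<j\leq2l$.

Fix $\theta_1=-1$, let $(\theta_2,\dots,\theta_N)\in[-1,0]^{N-1}$,
and put $\omega(v)=\frac12\#\{i\,|\,\theta_i\leq v\}$.
For the indices considered,
$$
M_j=\sum_i\gamma_i\theta_i^{j-1}-\int_{-1}^0v^{j-1}\omega(v)\,dv .
$$
Send $(\theta_2,\dots,\theta_N)$ to the free Gauss--Radau nodes of the weight $v^{2\sigma}\omega(v)$,
listed in increasing order.
This is a continuous map of the cube into itself, so it has a fixed point by Brouwer's theorem.
At the fixed point, the $\theta_i$ are distinct and nonzero.
Choose $\gamma_i>0$ so that the $\gamma_i\theta_i^{2\sigma}$ are the coefficients of the rule.
Exactness gives $M_j=0$ for $2\sigma<j\leq2l-1$.
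Column operations turn the Jacobian into the matrix of the values and the first derivatives of
$v^{2\sigma},\dots,v^{2\sigma+2N-1}$ at $\theta_1,\dots,\theta_N$.
This is invertible by Hermite interpolation, and the claim follows.

{\it Conclusion}\/.
Fix $j\leq2l-1$ and a small number $\zeta$ of either sign.
By the implicit function theorem, for all small $t$ there is a point near the base point
at which $M_j=\zeta$ and the other $M_i$ with $i\leq2l-1$ vanish.
The resulting variable lies in the set on which $Q$ is extremal.
The function $u$ is bounded on $\cC$ and near $0$.
Hence, uniformly there, the change of $\psi$ is
$$
\Delta=\zeta t^j\left(u^j-p^{-j}-jp^{-j-1}z\right)+O\big(t^{2l}(1+|z|)\big).
$$
The change of $\log f_Q(0)$ is $\log\av{e^\Delta}$, which equals $\av\Delta+O(t^{2j})$ by (\ref{eq:decay}).
The change of $G$ is $\sum_iG_i\Delta^{(i)}(0)+O(t^{2j})$.
Since $\Lambda(1)=\Lambda(z)=0$, the change of $F$ is
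$$
\Lambda(\Delta)+O(t^{2j})=\zeta t^j\Lambda(u^j)+O(t^{j+1}),
$$
where $\Lambda(\Delta)$ is given by the same formula as for rational functions.
As the sign of $\zeta$ is arbitrary, extremality forces $\Lambda(u^j)=0$ for $1\leq j\leq2l-1$.

Since $D^{(j-1)}(p)=(-1)^{j-1}(j-1)!\,\Lambda(u^j)$, the function $D$ vanishes at $p$ to order at least $2l-1$.
The rational function $\psi'$ has a pole of order at most two there.
By (\ref{eq:ode}), $P$ vanishes at $p$ to order at least $2l-3$.
\QED

\end{document}
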